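# POLYTOPIC MATRIX FACTORIZATION WITH MISSING VERTICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Polytopic Matrix Factorization (PMF), determinant maximization recovers the latent factors, up to the symmetries of the polytope, when every vertex occurs among the samples. This article asks what fraction of the vertices an adversary can withhold. For bounded signed and/or nonnegative components, the threshold is exactly one quarter in every dimension $r\ge3$. The reason is a sharp inequality: a matrix with determinant of modulus at least one, other than a signed permutation, sends at least a quarter of the cube's vertices outside the cube. As a consequence, $O(r)$ random vertices give exact recovery with the best possible tolerance to outliers. For disjoint sparse groups of largest size $d$, the threshold is of order $1/d$. For products of arbitrary polytopes, it has a positive lower bound independent of the number of factors.

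***Index Terms*—** Polytopic Matrix Factorization, Bounded Component Analysis, Rademacher Sums, Outliers

## 1. INTRODUCTION

Polytopic Matrix Factorization [1, 2] models data as linear mixtures of points of a known polytope and recovers these points by determinant maximization (Det-Max). Its best known instance is the cube, which underlies Bounded Component Analysis [3, 4] and blind decoding of binary transmissions [5].

Tatli and Erdogan [1] characterize the eligible polytopes under two assumptions on the samples. A *strongly scattered* model contains every vertex. A *sufficiently scattered* model encloses the Maximum Volume Inscribed Ellipsoid (MVIE), subject to a tangency restriction. The first assumption is easy to interpret, but it calls for $2^r$ specific samples in the cube. Dependence among the sources may exclude some of these altogether. We therefore ask: **what fraction of the vertices can a strongly scattered model lose, in the worst case, before Det-Max fails?**

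For the cube, the closest results are the following. Dean, Wootters and Goldsmith [5] give sufficient conditions for Det-Max on sets of vertices, with sample size guarantees for $r\le4$. For a uniform sign vector $\mathbf x$ and a unit vector $\mathbf a$, Dvořák and Klein [6] prove $\Pr(|\langle\mathbf a,\mathbf x\rangle|>1)\ge1/8$ if $\mathbf a$ has at least two nonzero entries. Hollom and Portier [7] prove $\Pr(|\langle\mathbf a,\mathbf x\rangle|\ge1)\ge7/32$. Combined with Hadamard's inequality, the first bound shows that a loss below $1/8$ is harmless, and the second excludes nonorthogonal ambiguities below $7/32$. Both constants are optimal for a single row, so further progress must treat the rows jointly. Grozev and Nikolov [8] ask whether a parallelotope containing more than half of the vertices of $[0,1]^r$ covers space by integer translates, which would force its volume to be at least one. They prove this for $r=3$, and for parallelotopes containing a facet and one further vertex.

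In this article, we show that the identifiability threshold of a box is exactly $1/4$, without using [6] or [7]. This range includes models whose convex hull does not contain the MVIE. We then treat products of sparse groups, such as the example of [1], and products of arbitrary polytopes.

Section 2 fixes the model, and Section 3 collects definitions and lemmas. Section 4 contains the theorems, Section 5 gives two examples, and Section 6 concludes. Our notation is listed in Table 1.

| Notation | Meaning |
|---|---|
| $\mathcal B_p$ | unit $\ell_p$ ball of the appropriate dimension |
| $\mathrm{ext}(\mathcal P)$, $\mathcal E_{\mathcal P}$ | vertex set and MVIE of $\mathcal P$ |
| $\mathcal K^*$ | polar of $\mathcal K$ about the center of $\mathcal E_{\mathcal P}$ |
| $\Pr$, $\mathbb E$ | probability and mean for a uniformly random vertex $\mathbf x$ |
| $u_+$ | $\max(u,0)$ |
| $C, C'$ | absolute constants |

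Table 1: Notation

## 2. PMF DATA MODEL

As in [1], we observe
$$\mathbf Y=\mathbf H_g\mathbf S_g .$$
Here $\mathbf H_g\in\Re^{M\times r}$ has full column rank, and the columns of $\mathbf S_g\in\Re^{r\times N}$ lie in a full-dimensional polytope $\mathcal P\subset\Re^r$. The *missing fraction* of the model is the fraction of $\mathrm{ext}(\mathcal P)$ that does not occur among these columns.

A *box* is a polytope $\prod_{i=1}^r[\alpha_i,1]$ with $\alpha_i\in\{-1,0\}$, so that each component is signed or nonnegative.

## 3. FUNDAMENTAL DEFINITIONS AND PROPERTIES

The first two definitions are from [1].

**Definition 3.1.** *Det-Max Identifiability:* The Det-Max problem maximizes $\det(\mathbf S\mathbf S^T)$ over factorizations $\mathbf Y=\mathbf H\mathbf S$ with all columns of $\mathbf S$ in $\mathcal P$. A model is identifiable if every optimal $\mathbf S$ is obtained from $\mathbf S_g$ by permuting and rescaling rows. We call $\mathcal P$ eligible if every matrix with $\mathbf A(\mathcal P)=\mathcal P$ is a signed permutation.

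**Definition 3.2.** *Sufficient Scattering:* A model is sufficiently scattered if $\mathcal E_{\mathcal P}\subset\mathrm{conv}(\mathbf S_g)$ and $\mathrm{conv}(\mathbf S_g)^*$ meets the boundary of $\mathcal E_{\mathcal P}^*$ exactly in $\mathrm{ext}(\mathcal P^*)$.

**Definition 3.3.** *Vertex Tolerance:* A matrix $\mathbf A$ is a *competitor* for $\mathcal P$ if $|\det\mathbf A|\ge1$ and $\mathbf A(\mathcal P)\ne\mathcal P$. It *expels* a vertex $\mathbf v$ if $\mathbf A\mathbf v\notin\mathcal P$. The vertex tolerance $\rho(\mathcal P)$ is the smallest fraction of the vertices expelled by a competitor.

We use two classical facts. By the Hadamard–Fischer inequality, the determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. By John's theorem [9], the MVIE is unique. It equals $\mathcal B_2$ if $\mathcal B_2\subseteq\mathcal P$ and some contact points $\mathbf n_j$ and positive weights $c_j$ satisfy $\sum c_j\mathbf n_j=\mathbf 0$ and $\sum c_j\mathbf n_j\mathbf n_j^T=\mathbf I$.

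**Lemma 1.** *Tolerance and Identifiability: If the missing fraction is less than $\rho(\mathcal P)$, the Det-Max solutions are exactly the matrices $\mathbf A\mathbf S_g$ with $\mathbf A(\mathcal P)=\mathcal P$. In particular, the model is identifiable if $\mathcal P$ is eligible.*

*Proof.* No competitor maps all columns of $\mathbf S_g$ into $\mathcal P$. If $\mathbf w^T\mathbf S_g=\mathbf 0$ with $\mathbf w\ne\mathbf 0$, then $\mathbf I+\mathbf w\mathbf w^T$ would be such a competitor. Hence $\mathbf S_g$ has rank $r$. The feasible factors are therefore $\mathbf A\mathbf S_g$, where $\mathbf A$ is invertible and maps the columns into $\mathcal P$. The objective is proportional to $(\det\mathbf A)^2$, and every feasible $\mathbf A$ with $|\det\mathbf A|\ge1$ preserves $\mathcal P$. □

The next lemma gives two opposing estimates. Conditioning on a dense subset of the cube costs a bounded factor in determinant, while each row pays separately for its distance from a coordinate vector. Part (b) is in the spirit of the Friedgut–Kalai–Naor theorem [10], and its first step is a standard observation on Rademacher sums.

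**Lemma 2.** *Dense Subsets of the Cube: Let $n\ge2$ and $\Omega\subseteq\{-1,1\}^n$ with $\Pr(\Omega)>3/4$.*

*(a) The matrix $\mathbf R=\mathbb E[\mathbf x\mathbf x^T\mid\Omega]$ satisfies $\det\mathbf R\ge e^{-1}$.*

*(b) Suppose $X=\langle\mathbf a,\mathbf x\rangle$ satisfies $|X|\le1$ on $\Omega$. Let $c$ maximize $|a_c|$ and put $t=\min(1-|a_c|,1/2)$. Then $t\geq 0$ and*
$$|a_c|\le1-t,\qquad |a_j|\le t\ \ (j\ne c),\qquad \mathbb E[X^2\mid\Omega]\le1-\tfrac23t. \tag{1}$$

*Proof.* Put $f=1-\Pr(\Omega)<1/4$.

(a) The functions $x_jx_l$, $j<l$, are orthonormal and have mean zero. Bessel's inequality gives
$$\sum_{j<l}\big(\mathbb E[x_jx_l1_\Omega]\big)^2\le f(1-f).$$
Since $\mathbf R$ has unit diagonal, the eigenvalues $\lambda_j$ of $\mathbf R-\mathbf I$ satisfy
$$\sum_j\lambda_j=0,\qquad\sum_j\lambda_j^2\le\frac{2f}{1-f}<\frac23 .$$
In particular, $\lambda_j>-5/6$.

The function $h(\lambda)=\log(1+\lambda)-\lambda+\frac32\lambda^2$ has derivative $\lambda(2+3\lambda)/(1+\lambda)$. Its minimum on $[-5/6,\infty)$ is therefore at $-5/6$ or at $0$. As $h(-5/6)=15/8-\log6>0$ and $h(0)=0$, it is nonnegative there. Summing over the eigenvalues gives $\log\det\mathbf R\ge-1$.

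(b) For $j\ne c$, partition the vertices into squares with directions $c$ and $j$. Since $f<1/4$, one square lies entirely in $\Omega$. The extreme values of $X$ on it differ by $2(|a_c|+|a_j|)$, so $|a_c|+|a_j|\le1$. This gives $t\ge0$ and the first two bounds in (1).

Suppose $|a_c|\le1/2$, so that $t=1/2$. Since $y^2\le\sin^2(\pi y/2)$ on $[-1,1]$,
$$\mathbb E[X^21_\Omega]\le\frac{1-\mathbb E\cos\pi X}{2}=\frac{1-\prod_j\cos\pi a_j}{2}\le\frac12 .$$
Thus $\mathbb E[X^2\mid\Omega]\le2/3$, as required.

Suppose instead $|a_c|=1-t>1/2$. At least a fraction $1-2f$ of the edges in direction $c$ lie in $\Omega$. On such an edge $X=w\pm a_c$ with $|w|\le t$. The average of $1-X^2$ over its endpoints is then at least $1-(1-t)^2-t^2=2t(1-t)\ge t$. Since $1-X^2\ge0$ on the rest of $\Omega$,
$$\mathbb E[1-X^2\mid\Omega]\ge t\,\frac{1-2f}{1-f}\ge\frac23t .\qquad\square$$

**Lemma 3.** *A Determinant Bound: Suppose each row $i$ of $\mathbf A\in\Re^{n\times n}$ has an index $c(i)$ and a number $t_i\in[0,1/2]$ such that $|A_{i,c(i)}|\le1-t_i$ and $|A_{ij}|\le t_i$ for $j\ne c(i)$. With $\tau=\sum_it_i$,*
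$$(\det\mathbf A)^2\le\prod_i\big(1-(2-\tau)t_i\big). \tag{2}$$
*In particular, if $\tau<2$ and $|\det\mathbf A|\ge1$, then $\mathbf A$ is a signed permutation.*

*Proof.* For each $j$ in the range of $c$, choose a row $i$ with the smallest $t_i$ among those with $c(i)=j$, and set $\pi(i)=j$. Extend $\pi$ to a permutation. For $\eta>0$, define column weights $w_{\pi(i)}=t_i+\eta$, with sum $W=\tau+n\eta$. By construction, $w_{c(i)}\le t_i+\eta$ for every $i$. Therefore
$$\sum_jA_{ij}^2w_j\le t_i^2W+(1-2t_i)w_{c(i)}\le(t_i+\eta)(1-2t_i+t_iW).$$
Apply Hadamard's inequality to $\mathbf A\,\mathrm{diag}(\mathbf w)\mathbf A^T$, cancel $\prod_jw_j=\prod_i(t_i+\eta)$, and let $\eta\to0$. This proves (2).

The factors in (2) are nonnegative. If $\tau<2$ and $|\det\mathbf A|\ge1$, all $t_i$ must vanish. Each row then has at most one nonzero entry, of modulus at most one, and the last claim follows. □

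For products of other polytopes, we use the standard combination of a change of measure and a second moment estimate.

**Lemma 4.** *Tilted Means: Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$ be uniform on a product of finite sets of vectors, each of size at most $q$. Let $D_l=D_l(\mathbf x_l)\ge0$ satisfy $\mathbb ED_l=1$ and $\sum_l\mathrm{Var}(D_l)\le s$. Put $\mathbf z_l=\mathbb E[D_l\mathbf x_l]$ and*
$$\beta(q,s)=\frac{e^{-s}}{32\,q\,(1+s)} .$$
*If $\Pr(\Omega)>1-\beta(q,s)$, then $\mathbf z\in\mathrm{conv}(\Omega)$. Moreover, for any $\mathbf u$, some point of $\Omega$ satisfies $\langle\mathbf u,\mathbf x-\mathbf z\rangle>0$, unless $D_l\langle\mathbf u_l,\mathbf x_l-\mathbf z_l\rangle\equiv0$ for all $l$.*

*Proof.* Write $X_l=\langle\mathbf u_l,\mathbf x_l-\mathbf z_l\rangle$, $X=\sum_lX_l$ and $D=\prod_lD_l$. Put $\chi_l^2=\mathrm{Var}(D_l)$, $m_l=\mathbb E|D_lX_l|$ and $\sigma^2=\sum_lm_l^2$. Note that $\mathbb ED^2\le e^s$.

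If $\sigma=0$, then $\Pr(X=0)\ge\Pr(D>0)\ge1/\mathbb ED^2\ge\beta(q,s)$.

Now let $\sigma>0$. Under the density $D$, the $X_l$ are independent and centered. Inserting independent random signs $\epsilon_l$ increases the mean absolute value of their sum by a factor of at most two. Szarek's inequality [11] states that $\mathbb E|\sum\epsilon_lb_l|\ge\|\mathbf b\|_2/\sqrt2$. Together with Jensen's inequality, these give
$$\mathbb E[DX_+]=\tfrac12\mathbb E[D|X|]\ge\frac{\sigma}{4\sqrt2}.$$

Each value of $\mathbf x_l$ has probability at least $1/q$, so $\mathbb E(D_lX_l)^2\le qm_l^2$. Also,
$$|\mathbb E[D_l^2X_l]|=|\mathbb E[(D_l-1)D_lX_l]|\le\chi_l\sqrt q\,m_l .$$
Expanding the square and using independence,
$$\mathbb E(DX)^2\le e^sq\Big(\sigma^2+\big(\textstyle\sum_l\chi_lm_l\big)^2\Big)\le e^sq(1+s)\sigma^2 .$$
By Cauchy–Schwarz, $\Pr(X>0)\ge\beta(q,s)$. This proves the second assertion.

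In both cases $\Omega$ meets $\{X\ge0\}$. Since $\mathbf u$ is arbitrary, no hyperplane strictly separates $\mathbf z$ from $\Omega$. □

## 4. PMF WITH MISSING VERTICES

We begin with the inequality for the cube. Its second part will control the sample size.

**Theorem 1.** *The One-Quarter Inequality: Let $n\ge2$, and let $\mathbf A\in\Re^{n\times n}$ satisfy $|\det\mathbf A|\ge1$. If $\mathbf A$ is not a signed permutation, then for $\mathbf x$ uniform on $\{-1,1\}^n$,*
$$\Pr\big(\|\mathbf A\mathbf x\|_\infty>1\big)\ge\tfrac14. \tag{3}$$
*Moreover, there is an absolute constant $K$ such that (3) already holds for a submatrix consisting of at most $K$ rows of $\mathbf A$.*

*Proof.* For a set $I$ of rows, let $\Omega_I=\{\mathbf x:|(\mathbf A\mathbf x)_i|\le1\text{ for all }i\in I\}$.

Suppose (3) fails, and apply Lemma 2 to $\Omega=\Omega_{\{1,\dots,n\}}$. Let $t_i$ be the number assigned to row $i$. Hadamard's inequality gives
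$$e^{-1}\le\det(\mathbf A\mathbf R\mathbf A^T)\le\prod_i\mathbb E[(\mathbf A\mathbf x)_i^2\mid\Omega]\le\exp\Big(-\tfrac23\sum_it_i\Big). \tag{4}$$
Thus $\sum_it_i\le3/2$. By Lemma 3, $\mathbf A$ is a signed permutation, a contradiction.

For the second part, suppose $\Pr(\Omega_I)>3/4$ whenever $|I|\le K$, where $K\ge2$ will be chosen below. Starting from $I=\emptyset$, keep adding a row as long as one lowers $\Pr(\Omega_I)$ by more than $1/K$. The process stops with $|I|<K/4$. Put $\Omega=\Omega_I$.

Fix any row $i$, write $X=\langle\mathbf a,\mathbf x\rangle=(\mathbf A\mathbf x)_i$, and put $\Omega'=\Omega_{I\cup\{i\}}$. Then $\Pr(\Omega')>3/4$ and $\Pr(\Omega\setminus\Omega')\le1/K$. Lemma 2(b), applied to $\Omega'$, supplies $c$ and $t$.

Let $Z=X-a_cx_c$ and $\sigma^2=\mathbb EZ^2$. More than half of the edges in direction $c$ lie in $\Omega'$, and on these $|Z|\le1-|a_c|\le2t$. The coefficients of $Z$ have modulus at most $t$. If $\sigma>0$, the Berry–Esseen theorem therefore gives
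$$\tfrac12<\Pr(|Z|\le2t)\le Ct/\sigma .$$
Hence $\sigma\le2Ct$ in all cases.

Next, $X^2-1\le2|Z|+Z^2$, and the right side has $L^2$ norm at most $2\sigma+\sqrt3\sigma^2\le C't$. Using (1) on $\Omega'$ and Cauchy–Schwarz on $\Omega\setminus\Omega'$,
$$\mathbb E[X^21_\Omega]\le(1-\tfrac23t)\Pr(\Omega)+\frac tK+\frac{C't}{\sqrt K}.$$
For a large enough absolute $K$, it follows that $\mathbb E[X^2\mid\Omega]\le1-\frac35t$ for every row. Repeating (4) gives $\sum_it_i\le5/3<2$, and Lemma 3 again yields a contradiction. □

**Theorem 2.** *Exact Threshold for Boxes: Let $\mathcal P$ be a box with $r\ge3$. Then $\rho(\mathcal P)=1/4$. Every model with missing fraction less than $1/4$ is identifiable, and some model with missing fraction exactly $1/4$ is not.*

*Proof.* Identify $\mathcal P$ with $[-1,1]^r$ by a coordinatewise affine map. A matrix $\mathbf A$ becomes an affine map $\mathbf x\mapsto\mathbf L\mathbf x+\mathbf b$ with $\det\mathbf L=\det\mathbf A$. Set
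$$\widetilde{\mathbf A}=\begin{bmatrix}1&\mathbf 0\\ \mathbf b&\mathbf L\end{bmatrix}.$$
For a sign $x_0$, we have $\widetilde{\mathbf A}(x_0,\mathbf x)=x_0\,(1,\mathbf L(x_0\mathbf x)+\mathbf b)$. Thus $\widetilde{\mathbf A}$ expels the same fraction of the vertices of $[-1,1]^{r+1}$ as $\mathbf A$ does of $\mathcal P$.

Suppose $|\det\mathbf A|\ge1$ and this fraction is less than $1/4$. By Theorem 1, $\widetilde{\mathbf A}$ is a signed permutation. Hence $\mathbf b=\mathbf 0$ and $\mathbf L$ is a signed permutation. It follows that $\mathbf A(\mathcal P)=\mathcal P$ and that $\mathbf A$ maps each interval $[\alpha_i,1]$ linearly onto another, so $\mathbf A$ is a signed permutation as well. Therefore $\mathcal P$ is eligible and $\rho(\mathcal P)\ge1/4$. Lemma 1 gives identifiability.

For sharpness, let $\mathbf B$ be the shear
$$\begin{cases}s_1\mapsto s_1+s_2+s_3,&\text{if all components are signed},\\ s_2\mapsto s_2+(1-\alpha_2)s_1,&\text{if, after relabeling, }\alpha_1=0,\end{cases} \tag{5}$$
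with all other components unchanged. It has determinant one, expels exactly a quarter of the vertices, and maps the remaining vertices to vertices. Hence $\rho(\mathcal P)=1/4$.

Take the remaining vertices as the columns of $\mathbf S_g$. They are more than half of all vertices, so $\mathbf S_g$ has rank $r$ and each of its rows contains a $1$. No feasible permutation and rescaling of the rows can then increase the objective. If the model were identifiable, $\mathbf S_g$ would be optimal. So would $\mathbf B\mathbf S_g$, which is a contradiction. □

The argument with $\widetilde{\mathbf A}$ applies to every affine map. It shows that *a parallelotope containing more than three quarters of the vertices of a cube is either that cube or has strictly larger volume.*

We next allow outliers, with $M=r$. Following the trimming idea of Rousseeuw's minimum volume ellipsoid [12], the *trimmed Det-Max problem* maximizes $|\det\mathbf W|$ subject to $\mathbf W\mathbf y\in\mathcal P$ for all but at most $N_o$ of the observed vectors $\mathbf y$.

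**Theorem 3.** *Optimal Outlier Tolerance from Linearly Many Samples: Let $\mathcal P$ be a box with $r\ge3$, and let $0<\varepsilon,\delta<1/4$. Draw*
$$N\ge C\,\frac{r+\log(1/\delta)}{\varepsilon^2}$$
*independent uniform vertices $\mathbf s_j$. An adversary inspects the vectors $\mathbf H_g\mathbf s_j$, deletes at most $N_d$ of them, inserts at most $N_o$ arbitrary vectors, and reorders the result.*

*(a) If $N_d+N_o<(1/4-\varepsilon)N$, then with probability at least $1-\delta$ the trimmed Det-Max solutions are exactly $\mathbf A\mathbf H_g^{-1}$, where $\mathbf A$ is a signed permutation preserving $\mathcal P$.*

*(b) If $N_o\ge(1/4+\varepsilon)N$, then for every estimator there are an $\mathbf H_g$ and an adversary for which it fails, with probability at least $(1-\delta)/2$, to recover $\mathbf H_g$ up to column permutation and scaling.*

*Proof.* (a) Consider unions of at most $2K$ open half-spaces in $\Re^r$, with $K$ as in Theorem 1. This class has VC dimension $O(r)$ [13]. For a class of VC dimension $v$, with probability at least $1-\delta$, all empirical frequencies are within $C'\sqrt{(v+\log(1/\delta))/N}$ of the true probabilities. This is the VC law of large numbers [14, Sec. 8.3] combined with the bounded differences inequality. Our choice of $N$ makes the error at most $\varepsilon$.

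Apply the second part of Theorem 1 to $\widetilde{\mathbf A}$. For every competitor, it gives a set of this class that has probability at least $1/4$ and contains only expelled vertices. So, simultaneously, all competitors expel at least $(1/4-\varepsilon)N$ of the $\mathbf s_j$.

For feasible $\mathbf W$, the matrix $\mathbf W\mathbf H_g$ expels at most $N_d+N_o$ of the $\mathbf s_j$, so it is not a competitor. On the other hand, $\mathbf A\mathbf H_g^{-1}$ is feasible whenever $\mathbf A(\mathcal P)=\mathcal P$. This proves (a).

(b) The shear $\mathbf B$ in (5) maps the vertices it does not expel injectively to vertices. Extend this map to a permutation $\phi$ of $\mathrm{ext}(\mathcal P)$. Then $(\mathbf s_j)$ is a clean data set for the mixing matrix $\mathbf I$, and $(\mathbf B^{-1}\phi(\mathbf s_j))$ is one for $\mathbf B^{-1}$.

The two lists differ only where $\mathbf B$ expels $\mathbf s_j$. By Hoeffding's inequality, with probability at least $1-\delta$ there are at most $N_o$ such positions. The adversary can then complete either list to the same multiset by inserting the differing entries of the other. On this event the estimator is wrong for at least one of the two matrices. □

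We now turn to polytopes built from sparse groups.

**Theorem 4.** *Disjoint Sparse Groups: Let $\mathcal P=\prod_l\mathcal P_l$, where each $\mathcal P_l\subset\Re^{d_l}$ is $\mathcal B_1$ or $\mathcal B_1\cap\Re^{d_l}_+$. With $d=\max_ld_l$,*
$$\frac1{1500\,d}\le\rho(\mathcal P)\le\frac1d .$$
*Moreover, every model with missing fraction less than $1/(1500d)$ is sufficiently scattered.*

*Proof.* Doubling one component of a largest group expels a fraction $1/d$ or $1/(d+1)$ of the vertices. This proves the upper bound.

For the other claims, change coordinates affinely in each block so that $\mathcal P_l$ is a regular cross-polytope or simplex, centered at the origin, with inradius one. Sufficient scattering is unaffected. By John's theorem, $\mathcal E_{\mathcal P}=\mathcal B_2$, and $\mathrm{ext}(\mathcal P^*)$ consists of the unit facet normals.

Let $\Omega$ be a set of vertices missing a fraction less than $1/(1500d)$, and note that $1/(1500d)<\beta(2d,2)$. Given a unit vector $\mathbf a$, put $U_l=\langle\mathbf a_l,\mathbf x_l\rangle$ and choose densities as follows.

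- For a simplex, $\|\mathbf x_l\|_2=d_l$ and $\mathbb E\mathbf x_l\mathbf x_l^T=d_l\mathbf I$. Take $D_l=1+U_l/d_l$.
- For a cross-polytope, $\mathbf x_l$ is symmetric and $\mathbb E\mathbf x_l\mathbf x_l^T=\mathbf I$. Take $D_l=1+U_l+|U_l|-\mathbb E|U_l|$.

In both cases,
$$D_l\ge1-\|\mathbf a_l\|_2,\quad\mathbb ED_l=1,\quad\mathbb E[D_l\mathbf x_l]=\mathbf a_l,\quad\mathrm{Var}(D_l)\le2\|\mathbf a_l\|_2^2 .$$
Lemma 4 gives $\mathbf a\in\mathrm{conv}(\Omega)$. Hence $\mathcal B_2\subset\mathrm{conv}(\Omega)$.

Suppose also that $\langle\mathbf a,\mathbf x\rangle\le1$ on $\Omega$. Lemma 4 with $\mathbf u=\mathbf a$ shows that $U_l=\|\mathbf a_l\|_2^2$ wherever $D_l>0$. This excludes $0<\|\mathbf a_l\|_2<1$, since $D_l$ would then be positive everywhere while $\mathbb EU_l=0$. Thus $\mathbf a$ is supported on one block. In that block, $U_l=1$ where $D_l>0$, and $U_l\le0$ where $D_l=0$. Therefore $\langle\mathbf a,\cdot\rangle\le1$ on $\mathcal P$, so $\mathbf a$ lies on a facet. The unit normal $\mathbf n$ of that facet satisfies $\langle\mathbf n,\mathbf a\rangle=1$, which forces $\mathbf a=\mathbf n$. This proves sufficient scattering.

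Finally, we argue as in [1, Theorem 2]. Let $T(\mathbf x)=\mathbf L\mathbf x+\mathbf b$ satisfy $|\det\mathbf L|\ge1$ and $T(\Omega)\subset\mathcal P$. Uniqueness of the MVIE gives $T(\mathcal B_2)=\mathcal B_2$, so $\mathbf b=\mathbf 0$ and $\mathbf L$ is orthogonal. For each facet normal $\mathbf n$, the preceding paragraph shows that $\mathbf L^T\mathbf n$ is a facet normal. Hence $T(\mathcal P)\subseteq\mathcal P$, and equality follows by volume. This proves the lower bound. □

The independence from the number of groups does not rely on their symmetry.

**Theorem 5.** *Arbitrary Products: Let $\mathcal P=\prod_{l=1}^n\mathcal P_l$, where each factor has dimension at most $d$ and at most $q$ vertices. Then, for every $n$,*
$$\rho(\mathcal P)\ge\frac{e^{-dq}}{32\,q\,(1+dq)} .$$
*Exponential decay in $q$ is unavoidable: for every $q\ge600$, some product of $q$-gons has $\rho(\mathcal P)\le2^{-q/14400}$.*

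*Proof.* Lower bound: Normalize each factor affinely so that its MVIE is $\mathcal B_2$. Suppose $T(\mathbf x)=\mathbf L\mathbf x+\mathbf b$ has $|\det\mathbf L|\ge1$ and maps a vertex set $\Omega$ into $\mathcal P$, where $\Pr(\Omega)>1-\beta(q,dq)$. We show that $T(\mathcal P)=\mathcal P$.

Fix a block row $\mathbf L_k=[\mathbf L_{k1}\cdots\mathbf L_{kn}]$ and put
$$\mathbf G_k=\mathbf L_k\mathbf L_k^T,\qquad\gamma_l=\|\mathbf G_k^{-1/2}\mathbf L_{kl}\|_{\rm op},\qquad\theta_l=\min\Big(1,\gamma_l\sqrt{\tfrac q{q-1}}\Big).$$
Then $\gamma_l\le\theta_l\le1$ and $\sum_l\gamma_l^2\le\|\mathbf G_k^{-1/2}\mathbf L_k\|_F^2\le d$.

For any vertex $\mathbf v$ of $\mathcal P$, take
$$D_l=1-\theta_l+\theta_l\,|\mathrm{ext}(\mathcal P_l)|\,1_{\{\mathbf x_l=\mathbf v_l\}} .$$
These densities satisfy $\sum_l\mathrm{Var}(D_l)\le(q-1)\sum_l\theta_l^2\le dq$. By Lemma 4, the point with blocks $(1-\theta_l)\mathbb E\mathbf x_l+\theta_l\mathbf v_l$ lies in $\mathrm{conv}(\Omega)$. Applying $T$ and taking the convex hull over $\mathbf v$ gives
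$$\mathbf c+\sum_l\theta_l\mathbf L_{kl}(\mathcal P_l)\subseteq\mathcal P_k,\qquad\mathbf c=\mathbf b_k+\sum_l(1-\theta_l)\mathbf L_{kl}\mathbb E\mathbf x_l. \tag{6}$$

For every $\mathbf u$, we have $\|\mathbf L_{kl}^T\mathbf u\|_2\le\gamma_l\|\mathbf L_k^T\mathbf u\|_2$. Since $\|\mathbf L_k^T\mathbf u\|_2^2=\sum_l\|\mathbf L_{kl}^T\mathbf u\|_2^2$, it follows that
$$\|\mathbf L_k^T\mathbf u\|_2\le\sum_l\gamma_l\|\mathbf L_{kl}^T\mathbf u\|_2 .$$
This inequality of support functions says that $\mathbf L_k(\mathcal B_2)\subseteq\sum_l\gamma_l\mathbf L_{kl}(\mathcal B_2)$. Together with (6), it yields
$$\mathbf c+\mathbf L_k(\mathcal B_2)+\sum_l(\theta_l-\gamma_l)\mathbf L_{kl}(\mathcal B_2)\subseteq\mathcal P_k. \tag{7}$$

Maximality of the MVIE gives $\det\mathbf G_k\le1$ for each $k$. Since $1\le(\det\mathbf L)^2\le\prod_k\det\mathbf G_k$, equality holds for all $k$. By uniqueness of the MVIE, only one translate of $\mathbf L_k(\mathcal B_2)$ fits in $\mathcal P_k$. The last sum in (7) is therefore a single point.

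Thus $\theta_l=\gamma_l>0$ whenever $\mathbf L_{kl}\ne\mathbf 0$, and this forces $\theta_l=1$. Now (6) states that block $k$ of $T$ maps all of $\mathcal P$ into $\mathcal P_k$. Hence $T(\mathcal P)\subseteq\mathcal P$, with equality by volume.

Upper bound: Choose $n=4^m$ with $q/600<\sqrt n\le q/300$. Start from the triangle with vertices $\mathbf p=(-2,0)$ and $(6,\pm8)$. Cut off the corner $\mathbf p$ by a convex chain of $q-2$ vertices, all within $1/(2\sqrt n)$ of $\mathbf p$. The resulting $q$-gon $\mathcal Q$ contains the closed unit disk about $-\mathbf p$ in its interior. Put $\mathcal P=\mathcal Q^n$.

The matrix $\mathbf U=-(\frac12\mathbf 1\mathbf 1^T-\mathbf I_4)^{\otimes m}$ is orthogonal, has entries $\pm1/\sqrt n$, and has row sums $-1$. Let $\mathbf A=\mathbf U\otimes\mathbf I_2$. If exactly $\nu$ blocks of a vertex $\mathbf x$ equal $(6,\pm8)$, then for every $k$,
$$\|(\mathbf A\mathbf x)_k+\mathbf p\|_2=\Big\|\sum_lU_{kl}(\mathbf x_l-\mathbf p)\Big\|_2\le\frac12+\frac{12\nu}{\sqrt n}.$$
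Vertices with $\nu\le j:=\sqrt n/24$ are thus mapped into the interior of $\mathcal P$. In particular, $\mathbf A$ is a competitor. Since $\nu$ is binomial with mean $2n/q$, Chernoff's bound gives
$$\rho(\mathcal P)\le\Pr(\nu\ge j)\le\big(48e\sqrt n/q\big)^j\le2^{-j}\le2^{-q/14400}.\qquad\square$$

## 5. EXAMPLES

Take $\mathcal P=[-1,1]^r$ with $r\ge6$, and use as samples the vertices satisfying $|s_1+\dots+s_6|\le2$. The missing fraction is $14/64<1/4$, so the model is identifiable by Theorem 2. Yet the samples lie in a slab of half-width $2/\sqrt6<1$. Their convex hull does not contain the MVIE, so neither theorem of [1] applies.

Next, consider the example of [1], with $s_1,s_2\ge0$, $s_1+s_2\le1$ and $s_3\in[-1,1]$. The shear $s_3\mapsto s_3+2s_1$ has determinant one and expels only $(1,0,1)$ among the six vertices. Hence $\rho=1/6$, and strong scattering cannot be relaxed by even one arbitrary vertex. For a product of $n$ such prisms, however, Theorem 4 allows any set of fewer than $6^n/3000$ vertices to be missing.

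## 6. CONCLUSION

Det-Max identifies a box model whenever more than three quarters of the vertices occur, and this fraction cannot be lowered. The same constant governs adversarial outliers, with a number of samples linear in the dimension. For products of other polytopes, the tolerance is bounded below independently of the number of factors. It is of order $1/d$ for sparse groups of largest size $d$, and its worst-case value for products of $q$-gons is $e^{-\Theta(q)}$.

These results concern global optima and do not provide an efficient solver. The exact constants for sparse groups remain open. We also do not settle the covering question of [8], or whether the true factor remains one of the Det-Max optima when between one half and three quarters of the cube's vertices occur.

## 7. REFERENCES

[1] G. Tatli and A. T. Erdogan, "Generalized polytopic matrix factorization," in *Proc. IEEE ICASSP*, 2021, pp. 3235–3239.

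[2] G. Tatli and A. T. Erdogan, "Polytopic matrix factorization: Determinant maximization based criterion and identifiability," *IEEE Transactions on Signal Processing*, vol. 69, pp. 5431–5447, 2021.

[3] A. T. Erdogan, "A class of bounded component analysis algorithms for the separation of both independent and dependent sources," *IEEE Transactions on Signal Processing*, vol. 61, no. 22, pp. 5730–5743, 2013.

[4] J. Hu and K. Huang, "Identifiable bounded component analysis via minimum volume enclosing parallelotope," in *Proc. IEEE ICASSP*, 2023.

[5] T. R. Dean, M. Wootters, and A. J. Goldsmith, "Blind joint MIMO channel estimation and decoding," arXiv:1802.01049, 2018.

[6] V. Dvořák and O. Klein, "Probability mass of Rademacher sums beyond one standard deviation," *SIAM Journal on Discrete Mathematics*, vol. 36, 2022, arXiv:2104.10005.

[7] L. Hollom and J. Portier, "Tight lower bounds for anti-concentration of Rademacher sums and Tomaszewski's counterpart problem," arXiv preprint, 2023.

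[8] D. Grozev and N. Nikolov, "Lattice coverings by parallelotopes containing cube vertices," arXiv:2610.21572, 2026.

[9] K. Ball, "Ellipsoids of maximal volume in convex bodies," *Geometriae Dedicata*, vol. 41, pp. 241–250, 1992.

[10] E. Friedgut, G. Kalai, and A. Naor, "Boolean functions whose Fourier transform is concentrated on the first two levels," *Advances in Applied Mathematics*, vol. 29, pp. 427–437, 2002.

[11] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Mathematica*, vol. 58, pp. 197–208, 1976.

[12] P. J. Rousseeuw, "Multivariate estimation with high breakdown point," in *Mathematical Statistics and Applications*, vol. B, Reidel, 1985, pp. 283–297.

[13] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, no. 4, pp. 929–965, 1989.

[14] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
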